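# Sharp Conditions for Estimating Complex Power Injections from Voltage Magnitudes and Power Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage magnitudes are metered far more widely than phase angles. Talkington, Turizo, Grijalva, Fernandez, and Molzahn showed that magnitudes and power factors determine the injections of a linearized network if the spread of the reactive-to-active power ratios is below the reciprocal of a condition number. This paper proves sharp conditions that also cover the nonlinear AC equations. For arbitrary multi-phase networks with limited generation, the reciprocal is replaced by an inverse square root. A three-phase ring shows that this is optimal up to an absolute constant. For single-phase networks, no bound on the spread is needed. A sign test at each bus is necessary and sufficient for uniqueness under all line strengths, and we find the best stability constant. For a fixed network, the test locates the critical power factor exactly in the radial case, and within an explicit interval in the meshed case. Improving this accuracy by more than a constant factor is NP-hard.

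**Index Terms.** Power flow Jacobian, phaseless observability, power factor, spanning trees, inverse problems.

## I. Introduction

The inverse of the power flow Jacobian $J$ describes how voltages respond to changes in power injections. Its voltage magnitude rows give $\Delta v=S^v_p\Delta p+S^v_q\Delta q$, a system of $n$ equations in $2n$ unknowns. Where phase angles are not metered, the other $n$ equations can come from the power factors $\cos\varphi_i$, with $|\varphi_i|<\pi/2$. Set $k_i\triangleq\tan\varphi_i$ and $K\triangleq\operatorname{diag}(k)$. Then $\Delta q=K\Delta p$, and

$$\Delta v=S_\dagger\Delta p,\qquad S_\dagger\triangleq S^v_p+S^v_qK. \tag{1}$$

Talkington *et al.* [1] posed the question of when (1) has a unique solution. Let $P\triangleq\partial p/\partial\theta$, $Q\triangleq\partial q/\partial\theta$, and $M\triangleq k_{\max}P-Q$. Their main result [1, Thm. 1] states that $S_\dagger$ is invertible if $J$ is nonsingular, $P\succ0$, and

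$$\Delta k\triangleq k_{\max}-k_{\min}<1/\kappa,\qquad \kappa\triangleq\|M^{-1}\|\,\|P\|. \tag{2}$$

Unmarked norms are Euclidean or spectral. Condition (2) concerns only the linearization, and $\kappa$ is of order $n^2$ on a uniform feeder. Tightening (2), finding necessary conditions, and treating multi-phase networks explicitly are listed as future work in [1]. We know of no later improvement of (2).

Related work assumes different data. Angles have been recovered from magnitudes together with *measured* complex powers [2], [3], and generic observability from smart meters is studied in [4]. The closest uniqueness results fix the magnitudes and the *active* injections, and require line flows to be monotone in the angle differences [5]–[7]. Here neither $p$ nor $q$ is measured.

This paper makes three contributions:

1. A square-root counterpart of (2) for arbitrary multi-phase networks. It gives global uniqueness without angle limits and is optimal up to a factor of 21 (Theorem 1).
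2. A necessary and sufficient condition for local and global uniqueness in single-phase networks, with the optimal stability constant (Theorem 2). The resulting power factor range does not shrink with network size.
3. A two-sided bound on the critical power factor of a fixed network. It is exact on trees, and its accuracy is the best possible in polynomial time, up to a constant factor, unless P = NP (Theorem 3).

Sections II, IV-A, and VI-A allow multi-phase networks. The other results concern single-phase networks with one slack bus.

## II. Preliminaries

### A. Network Model and Data

The non-slack nodes are $1,\dots,n$, with one node for each phase of each bus. Slack voltage phasors are fixed. The admittance matrix is known and complex symmetric. We write its non-slack block as $Y=G-jB$, so that $B\succeq0$ for inductive lines.

A *state* is a vector of nonzero phasors $V_i=v_ie^{j\theta_i}$. It determines the currents $I_i$ and the injections $s_i=p_i+jq_i=V_i\bar I_i$. Define

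$$f\triangleq Kp-q,\qquad L\triangleq\frac{\partial f}{\partial\theta}=KP-Q. \tag{3}$$

The data are $v$ and $f$. Operation at the stated power factors corresponds to $f=0$.

### B. Local and Global Observability

The network is *locally observable* at a state if $L$ is nonsingular there. It is *globally observable* on a set of states if no two of them share the same $(v,f)$. In the latter case the data determine every phasor and every injection. The local notion is the one studied in [1].

**Lemma 1.** *If $J$ is nonsingular, then $S_\dagger$ is invertible if and only if $L$ is.*

*Proof.* We have $S_\dagger y=0$ exactly when $(y,Ky)=J(x,0)=(Px,Qx)$ for some $x$. Thus $x\mapsto Px$ maps $\ker L$ onto $\ker S_\dagger$. It is injective on $\ker L$, because $Px=Lx=0$ gives $J(x,0)=0$. ∎

For invertible $P$, this reduction appears in the proof of [1, Thm. 1].

**Remark 1.** The condition $S_\dagger\succ0$ of [1, Thm. 2] is sufficient but not necessary. An unloaded line of impedance $R+jX$ has $S_\dagger=R+kX$, which is also invertible when negative.

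## III. Analysis of Angle Sensitivities

Let $0$ be the slack bus, with $\theta_0=0$, and let $\mathcal G$ be the connected network graph, with edge set $E$. For each line write $-Y_{il}=y_{il}e^{-j\psi_{il}}$. We call $y_{il}>0$ its *strength*, and $\psi_{il}$ is its impedance angle. For $i\ne0$, define

$$c_{il}\triangleq y_{il}v_iv_l,\qquad \gamma_{il}\triangleq\psi_{il}+\theta_i-\theta_l,\qquad a_{il}\triangleq\cos\gamma_{il}+k_i\sin\gamma_{il}=\frac{\cos(\gamma_{il}-\varphi_i)}{\cos\varphi_i}. \tag{4}$$

Then $s_i=\bar Y_{ii}v_i^2+\sum_l s_{il}$, where $s_{il}\triangleq-c_{il}e^{j\gamma_{il}}$. This is the line flow, up to a term that depends only on $v_i$.

### A. Exact Finite Differences

Orient the edges arbitrarily, and let $D\in\mathbb R^{n\times E}$ be the incidence matrix without row $0$. Let $A(\theta)\in\mathbb R^{n\times E}$ have, in column $(i,l)$, the entry $a_{il}$ in row $i$ and $-a_{li}$ in row $l$, again without row $0$. Let $C\triangleq\operatorname{diag}(c)$.

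**Lemma 2.** *Let two states have equal magnitudes and angles $\theta\pm x/2$, with primes marking the second state. Put $x_0=0$ and $t_{il}\triangleq2c_{il}\sin\frac{x_i-x_l}{2}$. Then*

$$f-f'=A(\theta)\,t,\qquad |s_{il}-s'_{il}|=|t_{il}|. \tag{5}$$

*In particular, $L=ACD^T$.*

*Proof.* We have $s_{il}-s'_{il}=-je^{j\gamma_{il}}t_{il}$, with $\gamma_{il}$ evaluated at $\theta$. Its real and imaginary parts are $t_{il}\sin\gamma_{il}$ and $-t_{il}\cos\gamma_{il}$. Substituting in (3) gives (5). Differentiating at $x=0$ gives the formula for $L$. ∎

### B. Averaging over Spanning Trees

For a spanning tree $T$ rooted at $0$, let $\pi(i)$ be the parent of $i$, and set

$$w_T\triangleq\prod_{i=1}^n c_{i\pi(i)}\,a_{i\pi(i)}.$$

Let $A_T$ consist of the columns of $A$ indexed by $T$. When $w_T\neq0$, let $F_T\in\mathbb R^{E\times n}$ be $A_T^{-1}$ padded with zero rows.

**Lemma 3.** *For any positive diagonal $C$, we have $\det(ACD^T)=\sum_Tw_T$. If all $w_T$ have the same strict sign, then*

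$$CD^T(ACD^T)^{-1}=\sum_T\frac{w_T}{\sum_{T'}w_{T'}}\,F_T. \tag{6}$$

*Column $i_0$ of $F_T$ is supported on the tree path $i_0,i_1,\dots,i_r=0$. Up to sign, its entry on the edge $(i_h,i_{h+1})$ is*

$$\frac1{a_{i_0i_1}}\prod_{\nu=1}^{h}\frac{a_{i_\nu i_{\nu-1}}}{a_{i_\nu i_{\nu+1}}}. \tag{7}$$

*Proof.* See Appendix A. ∎

The determinant formula is Tutte's directed matrix-tree theorem [8]. Identity (6) is a nonsymmetric form of an averaging formula that goes back to Kirchhoff for resistor networks and appears in [9] for least squares.

## IV. Estimation Conditions

### A. A Square-Root Condition for Arbitrary Networks

Let $k_0\triangleq(k_{\max}+k_{\min})/2$.

**Assumption 1.** The matrix $H\triangleq G+k_0B$ is positive definite.

Define

$$\chi\triangleq\|H\|\,\|H^{-1}\|,\qquad \beta\triangleq\|H^{-1/2}YH^{-1/2}\|.$$

For $g\ge0$, let $\mathcal X_g$ be the set of states with $p_i+k_iq_i\le g\,v_i^2$ for all $i$. The set $\mathcal X_0$ contains every state in which all nodes consume power at their stated power factors, however heavy the load. Positive $g$ allows generation.

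**Theorem 1.**

*(a) Let Assumption 1 hold, and suppose that*

$$\tfrac12\,\Delta k\,\beta\sqrt\chi+g\,\|H^{-1}\|<1. \tag{8}$$

*Then the network is globally observable on $\mathcal X_g$, and locally observable at each of its states.*

*(b) There are three-phase networks with arbitrarily large $\chi$ and with $\frac12\Delta k\,\beta\sqrt\chi<21$ that are not locally observable at a state of $\mathcal X_0$.*

The proof is a monotonicity argument, a method applied to the forward power flow problem in [10]. Here, equality of the magnitudes removes the unknown change in load from the energy balance.

*Proof.* Put

$$\zeta_i\triangleq\frac{(1+jk_i)\bar s_i}{v_i^2}=\frac{p_i+k_iq_i+jf_i}{v_i^2},\qquad\text{so that}\qquad(1+jk_i)I_i=\zeta_iV_i. \tag{9}$$

Let $V,V'\in\mathcal X_g$ share $(v,f)$, and let $u=V-V'$. Then

$$(1+jk_i)(Yu)_i=\tfrac12(\zeta_i+\zeta_i')u_i+\tfrac12(\zeta_i-\zeta_i')(V_i+V_i').$$

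The number $\zeta_i-\zeta_i'$ is real, and $\operatorname{Re}\{\bar u_i(V_i+V_i')\}=|V_i|^2-|V_i'|^2=0$. Multiplying by $\bar u_i$, taking real parts, and summing gives

$$\operatorname{Re}\{u^*(\mathbf I+jK)Yu\}\le g\|u\|^2. \tag{10}$$

For the local claim, let $Lx=0$ and $u_i=jV_ix_i$. Differentiating (9) along $x$ gives $(1+jk_i)(Yu)_i=\zeta_iu_i+\dot\zeta_iV_i$. Here $\dot\zeta_i$ is real and $\operatorname{Re}\{\bar u_iV_i\}=0$, so (10) holds again.

It remains to show that (10) forces $u=0$. Since $G$ and $B$ are real symmetric, $\operatorname{Re}\{(1+jk_0)u^*Yu\}=u^*Hu$. Moreover,

$$\|u\|^2\le\|H^{-1}\|\,u^*Hu,\qquad\|Yu\|^2\le\beta^2\|H\|\,u^*Hu.$$

Hence (10) implies

$$u^*Hu\le\tfrac12\Delta k\,\|u\|\,\|Yu\|+g\|u\|^2\le\left(\tfrac12\Delta k\,\beta\sqrt\chi+g\|H^{-1}\|\right)u^*Hu.$$

By (8), $u=0$. Part (b) is proved in Section VI-A. ∎

**Remark 2.** If $G,B\succeq0$ and $k_0>0$, then $\beta\le\max(1,1/k_0)$ at every network size. Indeed, $\hat G=H^{-1/2}GH^{-1/2}$ and $\hat B=H^{-1/2}BH^{-1/2}$ are positive semidefinite with $\hat G+k_0\hat B=\mathbf I$. They therefore share an orthonormal eigenbasis, in which the bound is immediate.

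In an unloaded, shunt-free, single-phase network, $P=B$ and $M=G+k_{\max}B$. For bounded $R/X$ ratios and $k_i$ in a fixed positive range, $\chi$ and $\kappa$ then agree up to constants. Thus (8) raises the admissible spread from order $1/\kappa$ to order $1/\sqrt\kappa$.

### B. A Necessary and Sufficient Condition

Single-phase networks admit a much stronger result. Call a neighbor $l$ of bus $i$ *upstream* if $l$ lies in the same component of $\mathcal G-i$ as the slack bus. Let $U_i$ be the set of upstream neighbors. In every spanning tree, $\pi(i)\in U_i$. In a radial network, $U_i=\{\pi(i)\}$.

**Assumption 2.** The angles lie in a nonempty open convex set $\Omega\subset\mathbb R^n$ on which each line difference $\theta_i-\theta_l$ ranges over an interval of length at most $2\pi$.

Let $\Gamma$ be the supremum of the absolute value of (7) over $\theta\in\Omega$, all simple paths $i_0,\dots,i_r=0$, and $0\le h<r$. It may be infinite, and it does not depend on the strengths.

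**Theorem 2.** *Fix $\mathcal G$, $\psi$, $K$, the magnitudes $v$, and a set $\Omega$ satisfying Assumption 2. The following are equivalent:*

1. *For each bus $i$, the numbers $a_{il}(\theta)$, with $l\in U_i$ and $\theta\in\Omega$, all have the same strict sign.*
2. *For all strengths, the network is locally observable at every $\theta\in\Omega$.*
3. *For all strengths, the network is globally observable on $\Omega$.*

*If $\mathcal G$ is a tree, the equivalence holds for each fixed choice of strengths. Under condition 1, any $\theta,\theta'\in\Omega$ satisfy*

$$\max_{(i,l)}|s_{il}-s'_{il}|\le\Gamma\,\|f-f'\|_1, \tag{11}$$

*and no smaller constant is valid for all strengths.*

*Proof. Sufficiency.* Under condition 1, all $w_T$ have the same strict sign for every positive $C$. Lemma 3 gives condition 2.

Next take $\theta,\theta'\in\Omega$, let $x=\theta-\theta'$, and evaluate $A$ at their midpoint, which lies in $\Omega$. On each line $|x_i-x_l|<2\pi$. The vector $t$ of Lemma 2 therefore equals $\hat CD^Tx$, where

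$$\hat c_{il}=c_{il}\,\frac{\sin((x_i-x_l)/2)}{(x_i-x_l)/2}>0, \tag{12}$$

with $\hat c_{il}=c_{il}$ when $x_i=x_l$. Thus $f-f'=A\hat CD^Tx$. This matrix is nonsingular by Lemma 3, which gives condition 3.

*Stability.* We also obtain $t=\hat CD^T(A\hat CD^T)^{-1}(f-f')$. By (6) and (7), each entry of this matrix has absolute value at most $\Gamma$. Together with (5), this proves (11).

For optimality, fix $\theta\in\Omega$ and a path from $i_0$ to $0$, and extend the path to a spanning tree $T$. Send the strengths outside $T$ to zero, so that the right side of (6) tends to $F_T$. For each choice of strengths, take the pair $\theta\pm\frac\epsilon2L^{-1}e_{i_0}$, where $e_{i_0}$ is a coordinate vector. It has

$$f-f'=\epsilon e_{i_0}+o(\epsilon),\qquad t=\epsilon\,CD^TL^{-1}e_{i_0}+o(\epsilon).$$

Any valid constant is therefore at least the absolute value of (7).

*Necessity.* Fix a bus $i$. Choose a spanning tree of the slack component of $\mathcal G-i$, and a spanning tree of the remaining buses, which form a connected set containing $i$. For $l\in U_i$, join these trees by the edge $(i,l)$ to obtain $T_l$. The trees $T_l$ differ only in the parent of $i$. Write $a_T\triangleq\prod_m a_{m\pi(m)}$. If condition 1 fails, there are two cases.

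- Some upstream $a_{il}$ vanishes at a point $\theta^\circ\in\Omega$. The $n$ line differences of $T_l$ are linear coordinates on $\mathbb R^n$. Each factor of $a_{T_l}$ depends on its own coordinate and has only simple zeros. Hence $a_{T_l}$ takes both signs near $\theta^\circ$.
- No upstream coefficient vanishes on $\Omega$, so each has constant sign. Then some $a_{il}$ and $a_{il'}$ with $l,l'\in U_i$ have opposite signs, and so do $a_{T_l}$ and $a_{T_{l'}}$.

Each $a_T$ is the limit of $\det L$ as $c$ tends to the indicator vector of $T$. In both cases, $\det L$ takes both signs on the connected set $\Omega\times(0,\infty)^E$. It therefore vanishes at some $(\theta,\hat c)$, and condition 2 fails.

Choose a nonzero $x\in\ker(A(\theta)\hat CD^T)$ small enough that $\theta\pm x/2\in\Omega$, and define $c$ from $\hat c$ by (12). By Lemma 2, the two states have the same $f$, so condition 3 fails.

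On a tree, only the first case can occur. The square matrix $A(\theta^\circ)$ is then singular, and so is $L$ for any strengths. Take a small nonzero $t\in\ker A(\theta^\circ)$. Since the line differences are free coordinates, this $t$ arises from a small nonzero $x$ in Lemma 2. The states $\theta^\circ\pm x/2$ have the same data. ∎

In these counterexamples, reactive shunts can shift the common value of $f$ to zero. Both states then have exactly the stated power factors.

At a single state of a radial network, Lemma 3 gives $\det L=\prod_ic_{i\pi(i)}a_{i\pi(i)}$. Local observability fails exactly when $\cos(\gamma_{i\pi(i)}-\varphi_i)=0$ for some $i$. This criterion includes every radial case covered by (2).

### C. Locating the Power Factor Bound

**Corollary 1.** *Let all impedance angles lie in $[\psi_-,\psi_+]$. Let $\Omega$ be given by $|\theta_i-\theta_l|<\delta$ on each line, where $0<\delta\le\pi/2$. The network is locally and globally observable on $\Omega$ if*

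$$\psi_++\delta-\tfrac\pi2\le\varphi_i\le\psi_--\delta+\tfrac\pi2\quad\text{for all }i. \tag{13}$$

*Proof.* We have $|\gamma_{il}-\varphi_i|<\pi/2$, so every $a_{il}$ is positive. ∎

This all-positive case is the analogue, for our data, of the monotone regime of [5]–[7]. As an example, take impedance angles between $20^\circ$ and $70^\circ$, and $\delta=5^\circ$. Each load may then have any lagging power factor, or a leading one down to $0.966$, in a network of any size and topology.

A particular meshed network may remain observable after the sign test fails. To quantify this, fix the network and the state, hence $P$ and $Q$, and define

$$k^\star\triangleq\sup\{k_{\min}:\ KP-Q\text{ is singular}\}.$$

This is the least number such that $k_{\min}>k^\star$ guarantees local observability, whatever the spread. Suppose that $\sin\gamma_{il}>0$ for all $l\in U_i$. Let $\rho_i^-$ and $\rho_i^+$ be the minimum and maximum of $\cot\gamma_{il}$ over $l\in U_i$. At zero angle differences, these are $R/X$ ratios.

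**Theorem 3.**

*(a) The critical ratio satisfies*

$$-\min_i\rho_i^+\le k^\star\le-\min_i\rho_i^-. \tag{14}$$

*This interval has length at most $\max_i(\rho_i^+-\rho_i^-)$, which is zero in a radial network.*

*(b) There is an absolute constant $\epsilon_0>0$ such that, for each fixed rational $\omega>0$, computing $k^\star$ to within $\epsilon_0\omega$ is NP-hard. This holds for unloaded, shunt-free networks whose $R/X$ ratios all lie in $[1,1+\omega]$.*

*Proof.* Write $a_{il}=(k_i+\cot\gamma_{il})\sin\gamma_{il}$. If $k_{\min}>-\min_i\rho_i^-$, then every $w_T$ is positive. This proves the upper bound.

Let bus $i$ minimize $\rho_i^+$, and give all other buses a common ratio $\bar k>-\min_m\rho_m^-$. At $k_i=\bar k$ we have $\det L>0$. At $k_i=-\rho_i^+$, every $w_T$ is nonpositive. Hence $L$ is singular for some $k_i\in[-\rho_i^+,\bar k)$, which proves the lower bound. The length estimate follows by considering a bus that minimizes $\rho_i^-$.

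Part (b) is proved in Appendix B. ∎

## V. Algorithms and Applications

### A. Radial Feeders at Any Loading

For conventional feeders, no prior angle limit is needed.

**Corollary 2.** *Consider a shunt-free radial network in which the line from $i$ to its parent has impedance $R_i+jX_i$. Suppose that $R_i,X_i,k_i\ge0$ and $R_i+k_iX_i>0$ for all $i$. Then the network is locally and globally observable on the set of all states with $p\le0$ and $q\le0$.*

*Proof.* Let $l=\pi(i)$. The power delivered to $i$ by this line is $S=c_{il}e^{j\gamma_{il}}-y_{il}v_i^2e^{j\psi_{il}}$. It equals the sum of the downstream loads and losses, so its real and imaginary parts are nonnegative. Therefore

$$c_{il}a_{il}=y_{il}^2v_i^2(R_i+k_iX_i)+\operatorname{Re}S+k_i\operatorname{Im}S>0.$$

Line differences on a tree can be shifted independently by multiples of $2\pi$. Every such state thus has an angle vector in

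$$\Omega=\{\theta:\ |\gamma_{i\pi(i)}-\varphi_i|<\pi/2\text{ for all }i\},$$

and Theorem 2 applies. ∎

The state can be recovered by one sweep toward the slack bus, in the manner of the acyclic recursion of [7]. The data determine $\sum_lc_{il}\sin(\gamma_{il}-\varphi_i)$ at each bus $i$. Once the children of $i$ have been processed, only the parent term is unknown, and one principal arcsine gives $\gamma_{i\pi(i)}$. The sweep takes $O(n)$ operations.

### B. Inverter Curves and Inexact Power Factors

Suppose each $q_i$ is a known function of $(p_i,v_i)$ whose difference quotients in $p_i$ have arctangents in the range (13). Two states with equal magnitudes then satisfy $\Delta q=K\Delta p$ for some $K$ covered by Corollary 1. Uniqueness on that corollary's set $\Omega$ therefore extends to such Watt–VAr and Volt–VAr characteristics.

Suppose instead that the true ratios are $k_i'$, so that the true state has $f_i=(k_i-k_i')p_i$. Consider an estimate with the same magnitudes and $f=0$. If both lie in a set $\Omega$ that passes the sign test, (11) bounds every line flow error by $\Gamma\sum_i|k_i-k_i'|\,|p_i|$.

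## VI. Case Studies

### A. A Three-Phase Ring

This example proves Theorem 1(b). For $m\ge8$, take a ring of three-phase buses $0,1,\dots,2m$, where buses $0$ and $2m$ are the same slack bus. Line $i$ joins buses $i-1$ and $i$, and its admittance matrix is

$$Y_i=(1-j)\mathbf I\quad(i\text{ odd}),\qquad Y_i=(1-j)\left(\mathbf I-\tfrac29\mathbf 1\mathbf 1^T\right)\quad(i\text{ even}).$$

The even lines are transposed lines whose zero-sequence impedance is three times their positive-sequence impedance. Let $\tau=2\tan(\pi/m)<1$. Give all phases of bus $i$ the ratio $k_i=(1-\tau_i)/(1+\tau_i)$, where $\tau_i=\tau$ for odd $i$ and $\tau_i=-\tau$ for even $i$.

Consider the unloaded state, in which every bus has voltage $d=(1,e^{-2\pi j/3},e^{2\pi j/3})^T$. It lies in $\mathcal X_0$. Differentiating (9) at $\zeta=0$ gives

$$L=\operatorname{Re}\{(\mathbf I+jK)\operatorname{diag}(V)^*Y\operatorname{diag}(V)\}. \tag{15}$$

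*Singularity.* Put $N_\ell=\operatorname{diag}(d)^*Y_\ell\operatorname{diag}(d)$. Then $N_\ell d=(1-j)d$ and $N_\ell\bar d=\sigma_\ell(1-j)\bar d$, where $\sigma_\ell=1$ on odd lines and $\sigma_\ell=1/3$ on even lines. Line $\ell$ enters the equation of bus $i$ through the block $\operatorname{Re}\{(1+jk_i)N_\ell\}$. This block has eigenvector $\bar d$, with eigenvalue

$$\frac{\sigma_\ell(1+jk_i)(1-j)+(1-jk_i)(1+j)}2=(1+k_i)\cdot\begin{cases}1,&\ell\text{ odd},\\(2+j\tau_i)/3,&\ell\text{ even}.\end{cases}$$

We seek a kernel vector equal to $\xi_i\bar d$ at bus $i$, with $\xi_0=\xi_{2m}=0$. In terms of $\delta_i=\xi_i-\xi_{i-1}$, the bus equations are

$$\delta_{i+1}=\frac{3}{2+j\tau}\,\delta_i\quad(i\text{ odd}),\qquad\delta_{i+1}=\frac{2-j\tau}{3}\,\delta_i\quad(i\text{ even}).$$

Start from $\delta_1=1$. Since $(2-j\tau)/(2+j\tau)=e^{-2\pi j/m}$,

$$\xi_{2m}-\xi_0=(\delta_1+\delta_2)\sum_{r=0}^{m-1}e^{-2\pi jr/m}=0.$$

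The real matrix $L$ thus has a nonzero complex kernel vector, and is singular.

*Constants.* Here $Y=(1-j)B$ and $H=(1+k_0)B$. Also $\frac13\Lambda\otimes\mathbf I\preceq B\preceq\Lambda\otimes\mathbf I$, where $\Lambda$ is the Laplacian of the path grounded at both ends. Its eigenvalues are $4\sin^2\frac{r\pi}{4m}$ for $1\le r<2m$. Hence $\chi$ is of order $m^2$, and $\chi\le3\cot^2\frac\pi{4m}$. Since $\beta=\sqrt2/(1+k_0)$ and $\Delta k/2=\tau(1+k_0)$,

$$\tfrac12\Delta k\,\beta\sqrt\chi\le2\sqrt6\,\tan\frac\pi m\,\cot\frac\pi{4m}\le\frac{64\sqrt6}{\pi}\tan\frac\pi8<21.$$

This proves Theorem 1(b). ∎

The example also satisfies the standing assumptions of [1]. The Jacobian is nonsingular because $Y$ is. With $u=\operatorname{diag}(V)x$, (15) gives $x^TPx=u^*Bu$ and $x^TMx=(1+k_{\max})u^*Bu$. Thus $P\succ0$, and $\kappa=O(m^2)$ since $\|P\|\le\|Y\|$. On vectors that are equal across phases, $P$ and $M$ act as $\Lambda$ and $(1+k_{\max})\Lambda$, so $\kappa$ is of exact order $m^2$.

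On this ring, (2) certifies spreads of order $m^{-2}$. Theorem 1 certifies spreads of order $m^{-1}$, which is the order at which observability can fail.

### B. The 33-Bus Feeder

For the Baran–Wu feeder, [1, Table I] reports $\Delta k=2.833$ and $1/\kappa=2.732\times10^{-3}$, and records that both tests of [1] fail. With its tie switches open, this feeder is radial and shunt-free, with positive resistances and reactances and lagging loads. By Corollary 2, it is locally and globally observable at every loading with $p,q\le0$.

## VII. Limitations and Future Work

We assume a known symmetric admittance matrix and a magnitude measurement at every node. The results concern uniqueness and stability, and do not assert that a state exists for arbitrary noisy data. The case studies are analytical, and the constant 21 has not been optimized.

For meshed networks, necessity in Theorem 2 refers to all line strengths. A particular meshed or multi-phase instance can satisfy (2) while failing both (8) and the sign test. In that case one can use $\Delta k\,\|PM^{-1}\|<1$, which is implied by (2). It suffices because $L=(\mathbf I-(k_{\max}\mathbf I-K)PM^{-1})M$.

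An exact criterion for loaded three-phase radial feeders is left open.

## VIII. Conclusion

The power factor spread that phaseless estimation can tolerate depends on the coupling between phases. In general networks, the guaranteed spread scales as the inverse square root of a condition number, and this rate cannot be improved. In single-phase networks, a sign test on upstream lines replaces the bound on the spread. Both conditions give uniqueness for the full AC equations.

## Appendix A: Proof of Lemma 3

By the Cauchy–Binet formula,

$$\det(ACD^T)=\sum_{|T|=n}\det A_T\,\det D_T\prod_{e\in T}c_e. \tag{16}$$

Only spanning trees have $\det D_T\ne0$. Reversing an edge negates a column of both $A$ and $D$, so we may orient $T$ toward $0$. Order children before parents, and place the edge $(i,\pi(i))$ in column $i$. Then $A_T$ and $D_T$ are triangular, with diagonal entries $a_{i\pi(i)}$ and $1$. The term of $T$ in (16) is therefore $w_T$.

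Now replace $A$ by $A+\epsilon Z$ in (16), and differentiate at $\epsilon=0$:

$$\det(ACD^T)\,\operatorname{tr}\!\big(ZCD^T(ACD^T)^{-1}\big)=\sum_Tw_T\operatorname{tr}(ZF_T).$$

Since $Z\in\mathbb R^{n\times E}$ is arbitrary, (6) follows.

Finally, let $t$ be supported on the path from $i_0$ to $0$. The system $A_Tt=e_{i_0}$ reduces to

$$a_{i_0i_1}t_{i_0i_1}=1,\qquad a_{i_\nu i_{\nu+1}}t_{i_\nu i_{\nu+1}}=a_{i_\nu i_{\nu-1}}t_{i_{\nu-1}i_\nu}\quad(0<\nu<r).$$

Its solution is (7). ∎

## Appendix B: Proof of Theorem 3(b)

We reduce from maximum cut, as Poljak and Rohn [11] did for the nonsingularity of general interval matrices. Håstad [12] proved that approximating the maximum cut within any factor below $17/16$ is NP-hard. A graph with $\mu$ edges has maximum cut $\mathrm{MC}\ge\mu/2$. It is therefore NP-hard to compute $\mathrm{MC}$ to within $\mu/100$.

Say that a line has *type* $(b,\varrho)$, with $b>0$ and $\varrho\in[0,1]$, if its admittance is $b(1+\omega\varrho-j)$. Substitute $k_i=-1+\omega z_i$. At the unloaded state $V=\mathbf 1$, the equation $Lx=0$ becomes

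$$\sum_lb_{il}(z_i+\varrho_{il})(x_i-x_l)=0\quad(i\neq0),\qquad x_0=0. \tag{17}$$

Let $z^\star=(k^\star+1)/\omega$.

*Construction.* Take a graph with $\mu$ edges and degrees $d_u\ge1$, and a small rational $\epsilon>0$. Create a slack bus, a hub $h$, a bus for each vertex $u$, and a bus for each of the $2\mu$ ordered edges $e=(u,w)$. Connect them as follows.

| Line | Type |
|---|---|
| $u$ to $h$ | $(d_u,0)$ |
| $u$ to $0$ | $(d_u,1)$ |
| $e=(u,w)$ to $u$ | $(\epsilon,0)$ |
| $e=(u,w)$ to $w$ | $(\epsilon,1)$ |
| $e$ to $h$ | $(\epsilon^2,1)$ |
| $h$ to $0$ | $(\mu/\epsilon,0)$ in parallel with $(\epsilon\mu,1)$ |

The parallel pair is equivalent to one line with $\varrho\in[0,1]$. All implied constants below are absolute.

*Non-hub equations.* Fix $z_i\ge-2\epsilon^2$ at the non-hub buses, and put $\lambda_i=z_i/(2z_i+1)\in[-3\epsilon^2,1/2)$. Divide (17) by $d_u(2z_u+1)$ at vertex buses and by $\epsilon(2z_e+1)$ at edge buses. Since $|z_i+\varrho|/(2z_i+1)\le2$, we obtain

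$$x_u=\lambda_ux_h+O(\epsilon\|x\|_\infty),\qquad x_e=\lambda_ex_u+(1-\lambda_e)x_w+O(\epsilon\|x\|_\infty).$$

For small $\epsilon$, it follows that $\|x\|_\infty=O(|x_h|)$. The non-hub equations thus have a unique solution with $x_h=1$, and this solution does not depend on $z_h$. The matrix $L$ is singular exactly when it also satisfies the hub equation.

*Hub equation.* Define

$$W\triangleq\frac\mu\epsilon+\sum_ud_u(1-x_u),\qquad\Xi\triangleq\sum_{e=(u,w)}(x_e-x_w),\qquad\Phi\triangleq\sum_{e=(u,w)}\lambda_e(\lambda_u-\lambda_w).$$

Then $W=(\mu/\epsilon)(1+O(\epsilon))$, $\Xi=\Phi+O(\epsilon\mu)$, and $\Phi=O(\mu)$. Each vertex $w$ is the second end of $d_w$ ordered edges, so the hub equation is

$$z_hW+\epsilon^2(z_h+1)(W-\Xi)=0.$$

Its unique solution is

$$z_h=-\epsilon^2+\epsilon^3\,\Phi/\mu+O(\epsilon^4)\in(-2\epsilon^2,0). \tag{18}$$

*Optimization.* For $\lambda$ with entries in $[0,1/2]$, maximizing $\Phi$ over the $\lambda_e$ gives $\frac12\sum_{\{u,w\}}|\lambda_u-\lambda_w|$. This convex function attains its maximum, $\mathrm{MC}/4$, at a vertex of the box. Enlarging the range to $[-3\epsilon^2,1/2]$ changes the maximum by $O(\epsilon^2\mu)$.

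Nonnegative non-hub values $z_i$ realize every $\lambda$ with entries in $[0,1/2)$, and for them $\min_iz_i=z_h$. This gives the lower bound in

$$z^\star=-\epsilon^2+\frac{\epsilon^3\,\mathrm{MC}}{4\mu}+O(\epsilon^4). \tag{19}$$

For the upper bound, singular points with $\min_iz_i<-2\epsilon^2$ do not affect the supremum. Every other singular point has $\min_iz_i\le z_h$, with $z_h$ given by (18).

By (19), an estimate of $k^\star$ to within $\epsilon^4\omega$ determines $\mathrm{MC}$ to within $O(\epsilon\mu)$. Fix $\epsilon$ so that this error is below $\mu/100$, and set $\epsilon_0=\epsilon^4$. The network has rational data and polynomial size, which completes the reduction. ∎
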